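# A SHORT PROOF OF THE CORRECTED ERROR-TOLERANCE THEOREMS FOR RETROSPECTIVE APPROXIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Retrospective Approximation (RA) solves a simulation-optimization problem through a sequence of sampled problems, each solved to a prescribed tolerance. The main result of Pasupathy (2006) is that the tolerance should decrease at the same rate as the sampling error. The theorems expressing this were stated without proof and, as printed, are false in general. We present (i) corrected theorems, with necessary and sufficient conditions, each proved in a few lines from the triangle inequality in $L^2$; (ii) a direct proof that the sampling error has order $1/\sqrt m$ for smooth, nondegenerate problems with $m$ independent samples; and (iii) counterexamples to the printed statements. Tolerances are non-random, or are measured by their root mean square. The result on work retains the original upper bound on expected work and the original assumption that work and solution are independent.

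## 1 INTRODUCTION AND PROBLEM STATEMENT

In Simulation-Optimization (SO), one seeks the minimizer $x^*$ of a function $G$ on $\mathfrak D\subset\mathbb R^q$ that can only be estimated. The $k$th iteration of an RA algorithm builds an estimate $\overline y_k$ of $G$ from a sample of size $m_k$, and approximates its minimizer $X_k^*$. The design problem is the following.

**Given:** A solver that spends $N_k$ simulation calls and returns a point $X_k$ with $\|X_k-X_k^*\|\le\varepsilon_k$ with probability one (w.p.1).

**Find:** Tolerances $\varepsilon_k\to0$ that control both the mean squared error and its product with work,
$$\mathrm{MSE}_k=\mathrm E\|X_k-x^*\|^2,\qquad W_k=\mathrm E\big[N_k\|X_k-x^*\|^2\big].$$

Let $v_k=\mathrm E\|X_k^*-\mathrm EX_k^*\|^2$, $b_k^2=\|\mathrm EX_k^*-x^*\|^2$, and $s_k=\max(v_k,b_k^2)$. Pasupathy (2006) assumes that $\mathfrak D$ is compact, that $G$ is continuous and convex with a unique minimizer, that each $\overline y_k$ has a unique minimizer, and that $\overline y_k\to G$ uniformly w.p.1. We label that paper's Theorems 3–6 as P3–P6. In them, conditions on $\varepsilon_k$ are imposed w.p.1.

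- **P3.** (a) If $\limsup\varepsilon_k^2/s_k=\infty$, then $\limsup\mathrm{MSE}_k/s_k=\infty$. (b) If the first limit superior is finite, so is the second.
- **P4.** If $0<\limsup\varepsilon_k^2/s_k^{1+\nu}<\infty$ for some $\nu\ge0$, then $\limsup\mathrm{MSE}_k/s_k=\limsup(v_k+b_k^2)/s_k$.
- **P5.** Suppose that the hypothesis of P4 holds, that $\limsup\varepsilon_k^2\mathrm EN_k<\infty$, and that $N_k$ is independent of $X_k$. Then $\limsup W_k$ is (a) infinite if $\nu>0$, and (b) finite if $\nu=0$.
- **P6.** Under independent and identically distributed (i.i.d.) sampling, $0<\limsup\varepsilon_k\sqrt{m_k}<\infty$ implies $0<\limsup\varepsilon_k^2/s_k<\infty$.

The main result is P3–P5, which culminates in P5. Statement P6 converts it into a practical rule. We address three questions.

(i) What is the exact form of the main result, and how simply can it be proved?

(ii) When is the rule $\varepsilon_k=c/\sqrt{m_k}$ justified?

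(iii) Which printed statements fail?

Sections 3 and 4 answer the first question, Section 5 the second, and Section 6 the third. **We do not prove P3–P6 verbatim, because they are false.** For non-random tolerances, the outcome is as follows.

| Statement | As printed | What is proved here |
|---|---|---|
| P3(a) | False | It holds if the solver's error is comparable to $\varepsilon_k$. |
| P3(b) | True | It holds without the assumptions on $\mathfrak D$, $G$ and $\overline y_k$. |
| P4, $\nu>0$ | True | More strongly, $\mathrm{MSE}_k/(v_k+b_k^2)\to1$. |
| P4, $\nu=0$ | False | The gap between the two sides has an explicit bound. |
| P5(a) | False | It holds if $\limsup\varepsilon_k^2\mathrm EN_k>0$. |
| P5(b) | False | It holds if $\liminf\varepsilon_k^2/s_k>0$. |
| P6 | False | It holds under smoothness and nondegeneracy. |

The two repairs to P5 agree with the informal discussion in Pasupathy (2006), which treats squared error as inversely proportional to effort and recommends matching the two rates. For P3 and P5 we also give necessary and sufficient conditions, so every valid repair must imply ours.

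## 2 LITERATURE REVIEW

### 2.1 Retrospective Approximation

RA goes back to Healy and Schruben (1991) and Chen and Schmeiser (2001). The closest earlier work is Pasupathy (2006), from which we take the problem and the shape of the theorems. Its journal sequel (Pasupathy 2010) identifies efficient classes of sample-size and tolerance sequences. As we recall it, the sequel concerns cumulative work and boundedness in probability. We could not consult its full text, and our counterexamples are not directed at it. Newton et al. (2021) analyze RA with stopping rules based on the gradient.

Separating sampling error from optimization error is a standard idea. It appears pathwise in the consistency proof of Pasupathy (2006), and it underlies Bottou and Bousquet (2008) and Royset and Szechtman (2013). The product of work and squared error is a classical efficiency measure (Glynn and Whitt 1992).

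We claim neither idea. Our observation is that the two-sided triangle inequality in $L^2$ gives the whole corrected main result, with no use of convexity, consistency or limit theorems. We know of no published proof of P3–P5 against which to make a line-by-line comparison.

### 2.2 Sample Average Approximation

Bounds of order $1/m$ on the mean squared error of a sample minimizer are well known. Milz (2022) gives a short proof for strongly convex sample paths. Zhang, Duchi, and Wainwright (2013) treat smooth convex losses under eighth-moment conditions, and Frostig et al. (2015) give upper and lower bounds on the excess risk. Section 5 borrows from the latter two papers the use of compactness to absorb an unlikely failure event. Its covering argument is the classical one for uniform laws of large numbers (Jennrich 1969).

## 3 THE BASIC INEQUALITY

Write $\|Z\|_2=(\mathrm E\|Z\|^2)^{1/2}$, and define the total, sampling and solver errors by
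$$e_k=\|X_k-x^*\|_2,\qquad r_k=\|X_k^*-x^*\|_2,\qquad d_k=\|X_k-X_k^*\|_2 .$$
Then $e_k^2=\mathrm{MSE}_k$ and $r_k^2=v_k+b_k^2$, so $s_k\le r_k^2\le 2s_k$. We write $\alpha_k\asymp\beta_k$ if $0<\liminf\alpha_k/\beta_k\le\limsup\alpha_k/\beta_k<\infty$.

**Standing assumption for Sections 3 and 4.** The $\varepsilon_k$ are positive numbers with $d_k\le\varepsilon_k\to0$, and $0<s_k<\infty$.

Nothing is assumed about $\mathfrak D$, $G$ or $\overline y_k$. Positivity of $s_k$ is needed for the ratios in P3–P5 to be defined. A random tolerance $T_k\ge\|X_k-X_k^*\|$ is covered by taking $\varepsilon_k=\|T_k\|_2$, provided that this tends to zero.

The numbers $e_k,r_k,d_k$ are the side lengths of the triangle in $L^2$ with vertices $x^*,X_k^*,X_k$. Hence
$$|e_k-d_k|\le r_k\le\sqrt{2s_k},\tag{1}$$
$$|e_k-r_k|\le d_k\le\varepsilon_k.\tag{2}$$
Each theorem of the next section is a rescaling of (1) or (2).

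## 4 THE ERROR-TOLERANCE THEOREMS

We begin with how slowly the tolerance may decrease.

**Theorem 1** *We have $\mathrm{MSE}_k=O(s_k)$ if and only if $d_k^2=O(s_k)$. In particular,*

*(a) if $d_k\asymp\varepsilon_k$ and $\limsup\varepsilon_k^2/s_k=\infty$, then $\limsup\mathrm{MSE}_k/s_k=\infty$;*

*(b) if $\limsup\varepsilon_k^2/s_k<\infty$, then $\limsup\mathrm{MSE}_k/s_k<\infty$.*

**Proof:** By (1), $e_k/\sqrt{s_k}$ and $d_k/\sqrt{s_k}$ differ by at most $\sqrt2$, so one is bounded exactly when the other is. Parts (a) and (b) follow from $d_k\asymp\varepsilon_k$ and $d_k\le\varepsilon_k$, respectively. □

Thus P3(a) is correct as a worst-case statement over solvers. Indeed, suppose that $\mathfrak D$ is convex and contains two distinct points. Once $\varepsilon_k$ is small, moving from $X_k^*$ a distance $\varepsilon_k$ toward the farther of the two gives a feasible $X_k$ with $d_k=\varepsilon_k$.

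The next theorem shows that tolerances far below the sampling error give no asymptotic gain over one another.

**Theorem 2** *Assume that $\kappa^2:=\limsup\varepsilon_k^2/s_k^{1+\nu}<\infty$, where $\kappa,\nu\ge0$. Put $A=\limsup\mathrm{MSE}_k/s_k$ and $B=\limsup(v_k+b_k^2)/s_k$. Then*

*(a) $\nu>0$ implies $\varepsilon_k^2/s_k\to0$, $\mathrm{MSE}_k/(v_k+b_k^2)\to1$, and $A=B$;*

*(b) $\nu=0$ implies $|\sqrt A-\sqrt B|\le\kappa$.*

**Proof:** By (2), $e_k/\sqrt{s_k}$ and $r_k/\sqrt{s_k}$ differ by at most $\varepsilon_k/\sqrt{s_k}$. This gives (b). If $\nu>0$, then
$$\frac{\varepsilon_k^2}{s_k}=\left(\frac{\varepsilon_k^2}{s_k^{1+\nu}}\right)^{1/(1+\nu)}\varepsilon_k^{2\nu/(1+\nu)}\to0 .$$
Since $1\le r_k/\sqrt{s_k}\le\sqrt2$, the rest of (a) follows. □

We now account for work. The equivalence below uses only hypotheses that are already present in P5.

**Theorem 3** *Assume that*

*(i) $\limsup\varepsilon_k^2\,\mathrm EN_k<\infty$;*

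*(ii) $N_k$ is independent of $X_k$.*

*Then $\limsup W_k<\infty$ if and only if $\limsup s_k\mathrm EN_k<\infty$. In particular,*

*(a) if $\limsup\varepsilon_k^2/s_k^{1+\nu}<\infty$ for some $\nu>0$, and $\limsup\varepsilon_k^2\mathrm EN_k>0$, then $\limsup W_k=\infty$;*

*(b) if $\liminf\varepsilon_k^2/s_k>0$, then $\limsup W_k<\infty$.*

**Proof:** By independence, $W_k=e_k^2\,\mathrm EN_k$. Multiplying (2) by $\sqrt{\mathrm EN_k}$ gives
$$\Big|\sqrt{W_k}-r_k\sqrt{\mathrm EN_k}\Big|\le\varepsilon_k\sqrt{\mathrm EN_k}=O(1).$$
Since $r_k^2\asymp s_k$, this proves the equivalence. Now write
$$s_k\mathrm EN_k=(s_k/\varepsilon_k^2)\,(\varepsilon_k^2\mathrm EN_k).$$
In (a), the first factor tends to infinity by Theorem 2(a), and the second does not tend to zero. In (b), both factors are bounded. □

Together, the two equivalences give the optimality principle of Pasupathy (2006) in exact form.

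**Corollary 1** *Assume that $d_k\asymp\varepsilon_k$, that $\mathrm EN_k\asymp\varepsilon_k^{-2}$, and that $N_k$ is independent of $X_k$. Then $\mathrm{MSE}_k=O(s_k)$ and $W_k=O(1)$ both hold if and only if $\varepsilon_k^2\asymp s_k$.*

**Proof:** By Theorem 1, the first bound is equivalent to $\varepsilon_k^2=O(s_k)$. By Theorem 3, the second is equivalent to $s_k=O(\varepsilon_k^2)$. □

This completes the proof of the corrected main result.

## 5 RELATING THE TOLERANCE TO THE SAMPLE SIZE

The quantity $s_k$ is usually unknown, so it is useful to know when $s_k\asymp1/m_k$. Pasupathy (2006) appeals to a limit law for $\sqrt{m_k}(X_k^*-x^*)$, whose conditions are not listed in P6. Convergence in distribution also gives no upper bound on second moments. We therefore state conditions and argue directly. Section 4 does not depend on this section. Matrix norms are Frobenius norms.

**Theorem 4** *Assume that*

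*(i) $\mathfrak D$ is compact and convex, and $G(x)=\mathrm EF(x,\xi)$ is finite on $\mathfrak D$, with a unique minimizer $x^*$ that is interior to $\mathfrak D$;*

*(ii) $F$ is measurable, and is twice continuously differentiable in $x$ on a neighborhood of $\mathfrak D$;*

*(iii) $L(\xi)=\sup_{x\in\mathfrak D}\|\nabla^2F(x,\xi)\|$ has a finite second moment, $\mathrm E\nabla^2F(x^*,\xi)$ is positive definite, and $\sigma^2=\mathrm E\|\nabla F(x^*,\xi)\|^2$ is positive and finite;*

*(iv) $\overline y_k$ is the average of $m_k$ i.i.d. copies of $F(\cdot,\xi)$, the $m_k\to\infty$ are non-random, and $X_k^*$ is a measurable global minimizer of $\overline y_k$ on $\mathfrak D$.*

*Then $s_k\asymp1/m_k$. Consequently the implication in P6 holds, and any choice $\varepsilon_k\asymp1/\sqrt{m_k}$ satisfies $\varepsilon_k^2\asymp s_k$.*

**Proof:** It suffices to show that $r_k^2\asymp1/m_k$. We drop the index $k$ and denote sample averages by bars. Put
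$$h=X^*-x^*,\qquad g=\nabla\overline y(x^*),\qquad H(x)=\mathrm E\nabla^2F(x,\xi),\qquad \delta=\sup_{\mathfrak D}\|\nabla^2\overline y-H\|.$$
The function $H$ is continuous by dominated convergence. For $x^*+u\in\mathfrak D$, Taylor's formula gives
$$F(x^*+u,\xi)-F(x^*,\xi)=u^T\nabla F(x^*,\xi)+\int_0^1(1-t)\,u^T\nabla^2F(x^*+tu,\xi)\,u\,dt.\tag{3}$$

Take expectations in (3). Since $x^*$ is an interior minimizer, $\mathrm E\nabla F(x^*,\xi)=0$, and so $\mathrm E\|g\|^2=\sigma^2/m$. Moreover, $G$ is continuous and $G(x^*+u)-G(x^*)\ge2c\|u\|^2$ for some $c>0$. This holds near $u=0$ because $H(x^*)$ is positive definite, and elsewhere by compactness and the uniqueness of $x^*$.

*Upper bound.* Comparing the sample average of (3) with its expectation, and then setting $u=h$, we obtain
$$0\ge\overline y(X^*)-\overline y(x^*)\ge g^Th+(2c-\delta/2)\|h\|^2 .$$
Hence $\|h\|\le\|g\|/c$ whenever $\delta\le2c$, and
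$$r^2\le\frac{\sigma^2}{c^2m}+(\operatorname{diam}\mathfrak D)^2\,\mathrm P(\delta>2c).\tag{4}$$

Let $w(\xi)\le2L(\xi)$ be the supremum of $\|\nabla^2F(x,\xi)-\nabla^2F(x',\xi)\|$ over $x,x'\in\mathfrak D$ with $\|x-x'\|\le\eta$. By uniform continuity and dominated convergence, we can fix $\eta>0$ with $\mathrm Ew\le c/2$. Let $x_1,\dots,x_n$ be an $\eta$-net of $\mathfrak D$. Then
$$\delta\le\max_i\|\nabla^2\overline y(x_i)-H(x_i)\|+\overline w+\mathrm Ew\le\sum_{i=1}^n\|\nabla^2\overline y(x_i)-H(x_i)\|+|\overline w-\mathrm Ew|+c .$$
Each of the $n+1$ random terms on the right has second moment $O(1/m)$. Markov's inequality gives $\mathrm P(\delta>2c)=O(1/m)$, so $r^2=O(1/m)$ by (4).

*Lower bound.* Let $\rho>0$ be the distance from $x^*$ to the boundary of $\mathfrak D$. If $\|h\|<\rho$, then $\nabla\overline y(X^*)=0$, and so $\|g\|\le\overline L\,\|h\|$. In all cases, therefore,
$$\sqrt m\,\|h\|\ge\min\left\{\frac{\sqrt m\,\|g\|}{1+\overline L},\ \rho\right\}.$$
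By the central limit theorem and the law of large numbers, the right side converges in distribution to $\min\{\|Z\|/(1+\mathrm EL),\rho\}$, where $Z$ is centered normal with $\mathrm E\|Z\|^2=\sigma^2>0$. The right side is bounded by $\rho$, so its second moment converges to a positive number. Thus $\liminf mr^2>0$. □

## 6 COUNTEREXAMPLES TO THE PRINTED STATEMENTS

One family of problems suffices. Let $\mathfrak D=[-2,2]$, let $\xi=\pm1$ with equal probabilities, and for $p>1$ let
$$F(x,\xi)=|x|^p/p-\xi x,\qquad m_1=4,\qquad m_{k+1}=m_k^3 .$$
Then $G(x)=|x|^p/p$ is convex, with unique minimizer $x^*=0$.

If $\overline\xi_k$ is the $k$th sample mean, then $\overline y_k(x)-G(x)=-\overline\xi_kx$. This tends to zero uniformly w.p.1, by Chebyshev's inequality and the Borel–Cantelli lemma. The unique sample minimizer is
$$X_k^*=\operatorname{sign}(\overline\xi_k)\,|\overline\xi_k|^{1/(p-1)}\in[-1,1],$$
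and $b_k=0$ by symmetry. All the structural assumptions of Pasupathy (2006) therefore hold. In Examples 1–5 we take $p=2$, so that $s_k=v_k=1/m_k$.

**Example 1 (P3(a)).** Let $\varepsilon_k=m_k^{-1/4}$ and $X_k=X_k^*$. Then $\varepsilon_k^2/s_k\to\infty$, but $\mathrm{MSE}_k/s_k=1$. A solver may do better than its tolerance requires.

**Example 2 (P4 with $\nu=0$).** Let $\varepsilon_k=m_k^{-1/2}$ and $X_k=X_k^*+\varepsilon_k$. Then $\varepsilon_k^2/s_k=1$. However, $\mathrm{MSE}_k/s_k=2$, while $(v_k+b_k^2)/s_k=1$.

**Example 3 (P5(a)).** Let $\varepsilon_k=1/m_k$, $X_k=X_k^*$, and $N_k=m_k$. The hypotheses of P5 hold with $\nu=1$, but $W_k=1$. An upper bound on work cannot force $W_k$ to diverge.

**Example 4 (P5(b)).** Let $\varepsilon_k=m_k^{-1/2}$ for even $k$ and $\varepsilon_k=1/m_k$ for odd $k$. This sequence is decreasing. Take $X_k=X_k^*$ and $N_k=\varepsilon_k^{-2}$. The hypotheses of P5 hold with $\nu=0$, but $W_k=m_k$ for odd $k$.

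**Example 5 (random tolerances).** Fix $\nu\ge0$. Let $E_k$ be an event of probability $m_k^{-1/4}$ that is independent of the samples. Use the tolerance $T_k=m_k^{-1/4}$ on $E_k$, and $T_k=m_k^{-(1+\nu)/2}$ otherwise. Take $X_k=X_k^*+T_k$ and $N_k=m_k$.

By the Borel–Cantelli lemma, w.p.1 we eventually have $T_k^2/s_k^{1+\nu}=1$ and $T_k^2\,\mathrm EN_k\le1$. Nevertheless,
$$W_k=\mathrm{MSE}_k/s_k\ge m_k\,\mathrm ET_k^2\ge m_k^{1/4}\to\infty .$$
So P3(b), P4 and P5(b) all fail when a random tolerance is controlled only in the almost-sure limit. This is why Section 3 uses its root mean square.

**Example 6 (P6).** Let $\varepsilon_k=m_k^{-1/2}$. For $p=4$, the central limit theorem shows that $m_k^{1/3}s_k=\mathrm E|\sqrt{m_k}\,\overline\xi_k|^{2/3}$ stays away from zero. Hence $\varepsilon_k^2/s_k\to0$. For $p=3/2$, we have $s_k=\mathrm E\overline\xi_k^{\,4}\le3/m_k^2$, and hence $\varepsilon_k^2/s_k\to\infty$. Each half of the conclusion of P6 can thus fail.

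## 7 CONCLUDING REMARKS AND FUTURE RESEARCH

Under the hypotheses of Corollary 1, the recommendation of Pasupathy (2006) is both necessary and sufficient: the tolerance should match the sampling error. The reason is that the total, sampling and solver errors form a triangle in $L^2$. The structure of the optimization problem is needed only to determine the order of the sampling error.

Two extensions are not treated here.

(i) Theorem 3 keeps the assumption that $N_k$ and $X_k$ are independent. For practical solvers, one would want verifiable conditions ensuring $W_k\asymp\mathrm{MSE}_k\,\mathrm EN_k$.

(ii) Theorem 4 covers smooth problems with an interior solution. Example 6 shows that outside its hypotheses, $1/\sqrt{m_k}$ can be the wrong scale in either direction.
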